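# The Price of a Threshold: Optimal Oracle Complexity of Conformal Risk Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk training (Yeh et al., 2025) optimizes a model by differentiating through the threshold that conformal risk control selects on each minibatch. We determine how far its efficiency can be improved for step losses such as miscoverage and the false negative rate. We assume Lipschitz scores and a population risk that is smooth, has smoothness order $\beta$ in the threshold, and crosses its target with positive slope. In high dimension, finding an $\epsilon$-stationary model then takes $\Theta(\epsilon^{-4-1/\beta})$ sample evaluations, whereas ordinary training takes $O(\epsilon^{-4})$. The lower bound holds for every randomized algorithm that visits samples in a data-independent order, with unlimited reuse, or replays them adaptively from a buffer of size $c\epsilon^{-2}$. Methods that see only the exact gradients of fresh minibatches need $\Omega(\epsilon^{-4-2/\beta})$ samples, whatever their update rule and batch sizes. For $\beta=1$ and losses with a single unit jump, the exact gradient therefore has complexity $\Theta(\epsilon^{-6})$, while the gradient averaging heuristic of Yeh et al., suitably tuned, attains the optimal $\Theta(\epsilon^{-5})$.

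## 1 Introduction

We ask how much work it takes to train a model whose decision threshold will be set by a risk constraint. A tumor segmentation model, for example, may have its threshold calibrated so that few tumor pixels are missed. It should then be trained to produce few false positives at that threshold, which moves as the model changes.

Yeh, Christianson, Wierman and Yue [1] introduced *conformal risk training* for this purpose. It runs conformal risk control (CRC) [2], or their extension to optimized certainty equivalent (OCE) risks, on half of each minibatch and differentiates through the resulting threshold. For step losses they derive this derivative exactly: it is the gradient of a single score. To reduce its variance, their experiments average the gradients of the $M$ scores nearest the threshold. They leave the resulting bias–variance trade-off open [1, Appendix D.1].

The underlying difficulty is that only samples near the threshold indicate how it moves. One might hope to recover the lost efficiency over a training run, through momentum, variance reduction or repeated epochs. We show that in the worst case this is impossible. Our results assume Lipschitz scores, with no bound on their individual curvature, and a regular population risk of smoothness order $\beta$ (Assumptions 1 and 2). The lower bounds use dimension $O(\epsilon^{-2}\log(1/\epsilon))$.

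1. First, we prove that finding an $\epsilon$-stationary model requires $\Omega(\epsilon^{-4-1/\beta})$ sample evaluations for every algorithm with a data-independent sample order or a replay buffer of size $c\epsilon^{-2}$. Training through a threshold is thus polynomially harder than minimizing an expected loss.
2. Second, we prove that methods that see only exact gradients of fresh minibatches require $\Omega(\epsilon^{-4-2/\beta})$ samples. Differentiating through the calibration step squares the unavoidable overhead.
3. Finally, we give dimension-free upper bounds. A smoothed method matches the first bound for all step losses satisfying the assumptions. For losses with a single unit jump, the exact gradient matches the second bound when $\beta\le2$, and the $M$-nearest average is optimal when $\beta=1$.

**Related work.** Differentiating through a minibatch quantile originates in conformal training [3]. The closest analysis is by Noorani et al. [4], who show that the variance of this gradient does not vanish with the batch size and propose averaging near the threshold. Hong [5] expressed quantile gradients as conditional expectations, and Liu and Hong [6] estimated them with kernels. Our upper bounds combine these ideas with the standard analysis of stochastic gradient descent (SGD) [7]. The results in [4–6] concern the estimation of one gradient, so they do not limit an optimizer that shares information across steps. Shi et al. [8] bound the error of the minibatch objective and propose a bilevel method, whose convergence they leave open. We know of no earlier oracle lower bound that separates training through a threshold from ordinary training.

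For ordinary stochastic optimization the optimal rate is $\epsilon^{-4}$ [7, 9]. Our construction uses the chains of Carmon et al. [10] and the smooth progress gates of Arjevani et al. [9]. Hiding one sign vector per link behind weakly biased samples also appears in the finite-sum instance of Peng et al., as presented by Zhou [11, Appendix D.1]. Xia and Yuan [12] use stagewise information bounds for zeroth-order methods. What is new here is the realization of such a chain as the exact quantile of a Lipschitz score, with all information about the next link confined to a narrow window of samples. We also bound how much of this information an order statistic transmits.

For general stochastic bilevel problems with first-order oracles and smoothness of order $p$, Pan and Yang [13] obtain the rate $\epsilon^{-4-2/p}$. Their oracle model differs from ours, and our upper bound shows that the threshold problem has a smaller exponent.

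**Outline.** Section 2 sets up the problem. Section 3 states the lower bounds, Section 4 gives the algorithms, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator. Norms are Euclidean or operator norms. For a function of $(\theta,\lambda)$, the symbol $\nabla$ refers to both arguments. The positive constants $c,C$ may change from line to line and depend only on the parameters $\alpha,\beta,\kappa$ below.

## 2 Preliminaries and Background on Conformal Risk Training

Let $\theta\in\mathbb R^D$ be the model parameters, $\lambda\in\mathbb R$ the threshold, and $\alpha\in(0,1)$ the target risk. Samples are i.i.d. Each consists of a cost $\ell(\theta,\lambda)$, decreasing in $\lambda$, and a *step loss*
$$L(\theta,\lambda)=c_0(\theta)+\sum_{i=1}^d c_i(\theta)\,\mathbf 1[g_i(\theta)<\lambda]\in[0,1],$$
with scores $g_i$ and heights $c_i\ge0$. This is the type of loss treated in [1, Theorem 3(i)]. We call $L=\mathbf 1[g(\theta)<\lambda]$ a *single-jump loss*. Miscoverage is an example, as is the false negative rate with one positive pixel.

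This setting includes OCE risks. For a real-valued disutility $\phi$ and a fixed $t$, the method of [1] applies CRC to $t+\phi(L-t)$, which is again a step loss. When $\phi(1-t)>\phi(-t)$, we rescale it to $[0,1]$ and let $L$ and $\alpha$ denote the rescaled loss and level. A single-jump loss is unchanged by this operation. Our lower bounds therefore apply to every such $(\phi,t)$ whose rescaled level lies in $(0,1)$.

Write $F=\mathbb E L$ and $\bar\ell=\mathbb E\ell$. Fix an integer $\beta\ge1$ and a constant $\kappa\ge1$.

**Assumption 1.** The cost and the scores are $\kappa$-Lipschitz, and $\sum_i|c_i(\theta)-c_i(\theta')|\le\kappa\|\theta-\theta'\|$. At each fixed point, all these functions are almost surely differentiable.

**Assumption 2.** Each $f\in\{F,\bar\ell\}$ is $C^{\beta+1}$, with $\|\nabla^2f\|\le\kappa$ and $\|\partial_\lambda^m\nabla f\|\le\kappa$ for $0\le m\le\beta$. For each $\theta$ there is a threshold $\lambda^*(\theta)$ with $F(\theta,\lambda^*(\theta))=\alpha$, and $\partial_\lambda F\ge1/\kappa$ whenever $|\lambda-\lambda^*(\theta)|\le1/\kappa$. The function
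$$J(\theta):=\bar\ell(\theta,\lambda^*(\theta))$$
satisfies $J(0)-\inf J\le\kappa$.

Minimizing $J$ is the end-to-end problem of minimizing $\bar\ell$ subject to $F\le\alpha$. By the implicit function theorem,
$$\nabla J=\nabla_\theta\bar\ell+\partial_\lambda\bar\ell\cdot\nabla\lambda^*,\qquad \nabla\lambda^*=-\nabla_\theta F/\partial_\lambda F, \tag{1}$$
evaluated at $(\theta,\lambda^*(\theta))$. In particular, $\nabla J$ is $C$-Lipschitz. We seek an *$\epsilon$-stationary point*, meaning a $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$.

On $n$ samples, CRC selects
$$\hat\lambda(\theta)=\sup\Big\{\lambda:\ 1+\sum_{a=1}^nL_a(\theta,\lambda)\le\alpha(n+1)\Big\}. \tag{2}$$
Let $(\hat\ell_\theta,\hat\ell_\lambda)$ be the average of $\nabla\ell(\theta,\hat\lambda)$ over $n$ further samples. Conformal risk training [1, Algorithm 2] updates $\theta$ with the *exact gradient*
$$v=\hat\ell_\theta+\hat\ell_\lambda\cdot\nabla\hat\lambda(\theta). \tag{3}$$
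For a single-jump loss with $\nu:=\lfloor\alpha(n+1)\rfloor\ge1$, the threshold $\hat\lambda$ is the $\nu$-th smallest score, and $\nabla\hat\lambda$ is almost surely the gradient of that score.

## 3 Lower Bounds for Training through a Threshold

We first allow an algorithm to inspect individual samples, without committing it to any gradient estimator.

**Definition 1.** A *call* $(\theta,a)$ returns the values and gradients at $\theta$ of all scores and heights of sample $a$, together with $\ell_a(\theta,\cdot)$ and $\nabla\ell_a(\theta,\cdot)$. An algorithm chooses its points and its output using all earlier answers and its own randomness.

- It has *data-independent order* if its sequence of indices, with repeats allowed, is determined by its own randomness.
- It has a *buffer of size $b$* if each call is to the next new sample or to one of at most $b$ retained samples. It decides adaptively what to retain, and cannot call a dropped sample again.

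Data-independent order covers any number of epochs over a training set, with shuffling or with replacement. It also covers variance reduction methods that evaluate one batch at several points.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and an integer $\beta\ge1$. There are $\kappa_0,\epsilon_0,c>0$ such that, for all $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$, the following holds in a dimension $D=O(\epsilon^{-2}\log(1/\epsilon))$. Suppose an algorithm has data-independent order or a buffer of size at most $c\epsilon^{-2}$, and makes at most*
$$c\,\epsilon^{-4-1/\beta}$$
*calls. Then there is an instance satisfying Assumptions 1 and 2, with a single-jump loss and $\ell=-\lambda$, on which its output is $\epsilon$-stationary with probability at most $1/5$.*

The hard objective is a chain of about $\epsilon^{-2}$ links, each with a hidden direction. Finding a direction takes about $\epsilon^{-2}$ informative samples. A sample is informative only if it lies within about $h=\epsilon^{1/\beta}$ of the threshold, and the proof shows that the three factors $\epsilon^{-2}$, $\epsilon^{-2}$ and $1/h$ multiply.

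We next consider methods built on (3).

**Definition 2.** In each round, an *exact-gradient method* adaptively chooses $\theta$ and an integer $n$ with $\alpha(n+1)\ge1$. It receives only the vector (3), computed from $2n$ fresh samples.

This includes one-pass conformal risk training with SGD, momentum or Adam, under any schedule of batch sizes.

**Theorem 2.** *With the parameters of Theorem 1, suppose an exact-gradient method uses at most*
$$c\,\epsilon^{-4-2/\beta}$$
*samples. Then there is an instance of the same kind on which its output is $\epsilon$-stationary with probability at most $1/5$.*

The selected sample falls in the informative window with probability $O(h\sqrt n)$, and the method is not told when this happens. The information in one gradient scales with the square of this probability. It is therefore proportional to $h^2$ per sample at best, whatever the batch size.

## 4 Optimal Conformal Risk Training

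To match Theorem 1, we keep the threshold (2) but estimate (1) from a smoothed loss. Fix a continuous kernel $\omega$ supported on $[-1,1]$, with $\int\omega=1$ and $\int u^m\omega(u)\,du=0$ for $1\le m<\beta$. Let $\Omega(v)=\int_v^\infty\omega$ and
$$L^h(\theta,\lambda)=\int\omega(u)L(\theta,\lambda+hu)\,du=c_0(\theta)+\sum_{i=1}^dc_i(\theta)\,\Omega\Big(\frac{g_i(\theta)-\lambda}{h}\Big).$$

> **Algorithm 1: Smoothed conformal risk training**
>
> Start at $\theta=0$ and repeat $S$ times:
> 1. Compute $\hat\lambda$ by (2) on $n$ fresh samples. If it is infinite, replace it by $0$.
> 2. On $n$ further samples, compute the averages $(\hat F_\theta,\hat F_\lambda)$ of $\nabla L^h(\theta,\hat\lambda)$ and $(\hat\ell_\theta,\hat\ell_\lambda)$ of $\nabla\ell(\theta,\hat\lambda)$.
> 3. Set $v=\hat\ell_\theta-\hat\ell_\lambda\hat F_\theta/\max\{\hat F_\lambda,1/\kappa\}$ and $\theta\leftarrow\theta-\eta v$.
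>
> Return one of the $S$ queried points, chosen uniformly.

**Theorem 3.** *Under Assumptions 1 and 2, in any dimension, there are choices $h\asymp\epsilon^{1/\beta}$, $n\asymp\epsilon^{-2-1/\beta}$, $S\asymp\epsilon^{-2}$ and $\eta\asymp1$ for which Algorithm 1 returns an $\epsilon$-stationary point with probability at least $3/4$. It has data-independent order and makes $O(\epsilon^{-4-1/\beta})$ calls.*

### 4.1 The exact gradient and the averaging heuristic

We now analyze the two estimators of [1]. Here SGD uses fresh batches, starts at $0$ and returns a uniformly chosen iterate.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold for a single-jump loss. With suitable step sizes, each of the following methods finds an $\epsilon$-stationary point with probability at least $3/4$.*

*(i) For $\beta\in\{1,2\}$: SGD with the exact gradient and $n\asymp\epsilon^{-2/\beta}$, using $O(\epsilon^{-4-2/\beta})$ samples.*

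*(ii) SGD with $\nabla\hat\lambda$ replaced by the average $\bar g_M$ of the gradients of the $M$ scores nearest $\hat\lambda$, with $n\asymp\epsilon^{-3}$ and $M\asymp n^{2/3}$, using $O(\epsilon^{-5})$ samples.*

*Moreover, for all $1\le M\le cn$,*
$$\mathbb E\|\bar g_M-\nabla\lambda^*\|^2\le C\Big(\frac1M+\frac{M^2}{n^2}\Big). \tag{4}$$

For single-jump losses, the dimension-free complexities are therefore as follows.

| Algorithms | $\beta=1$ | $\beta=2$ | General $\beta$ |
|---|---|---|---|
| Data-independent order | $\Theta(\epsilon^{-5})$ | $\Theta(\epsilon^{-9/2})$ | $\Theta(\epsilon^{-4-1/\beta})$ |
| Exact-gradient methods | $\Theta(\epsilon^{-6})$ | $\Theta(\epsilon^{-5})$ | $\Omega(\epsilon^{-4-2/\beta})$ |

Theorem 4(i) cannot be extended to heights that depend on $\theta$, although the derivative formula in [1] allows them.

**Example 1.** Let $U$ have a smooth, compactly supported density $p$, equal to a constant $p_0>0$ on $[-1,1]$, whose distribution function satisfies $G(0)=\alpha$. Take $D=1$, $\ell=-\lambda$, and
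$$L=c_1(\theta)\,\mathbf 1\big[U+\tfrac18\sin\theta<\lambda\big],\qquad c_1(\theta)=\frac{\alpha}{G(\frac12-\frac14\sin\theta)}\in(\alpha,1).$$
Then $\lambda^*(\theta)=\frac12-\frac18\sin\theta$, and both assumptions hold for large $\kappa$. If $\alpha(n+1)>1$, then (2) gives
$$\hat\lambda=U_{(i)}+\tfrac18\sin\theta,\qquad i=1+\big\lfloor(\alpha(n+1)-1)/c_1(\theta)\big\rfloor\le n.$$
The rank $i$ is locally constant outside a discrete set of $\theta$. Off this set, (3) equals $-\frac18\cos\theta=-\nabla J(\theta)$. Descent with the exact gradient is thus gradient *ascent* on $J$, at every such batch size.

The derivative in [1] is correct almost everywhere here, but it misses the jumps of $\hat\lambda$. The segmentation experiment in [1] has constant heights and is unaffected. Algorithm 1 handles both situations.

## 5 Conclusion

Under Assumptions 1 and 2 and data-independent sampling, training through a risk-controlling threshold costs a factor $\epsilon^{-1/\beta}$ more than ordinary training, in the worst case over dimensions. Smoothing the loss attains this factor. Relying only on exact gradients of fresh minibatches costs at least its square.

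**Limitations and future directions.** The results concern stationarity of the population objective, with unconstrained $\theta$ and $\lambda$, and we do not track the dependence on $\alpha$ or $\kappa$. The hard scores are smooth and uniformly Lipschitz, but their curvature can be of order $1/\epsilon$. Better rates may be possible with bounded curvature, in low dimension, or with large adaptive buffers. Theorem 2 does not cover methods that also use the value of $\hat\lambda$, and we have not shown that it is tight for $\beta>2$.

## Appendix A: Deferred proofs

### A.1 The hard instances

In Sections A.1–A.4, constants depend only on $\alpha$ and $\beta$. Set
$$r=2\epsilon,\quad T=\lfloor r^{-2}\rfloor,\quad k=\lceil6000\log(1/\epsilon)\rceil,\quad\gamma=r\sqrt k,\quad h=6r^{1/\beta},\quad D=kT.$$
We take $\epsilon$ sufficiently small throughout. In particular, $\gamma\le1/2$ and $6r\le h\le1/6$.

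Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Psi(y)=\psi(4y-2),\qquad\rho(v)=\psi(3-\|v\|)\,v,\qquad P(v)=\int_0^{\|v\|}\psi(u-1)\,du\qquad(v\in\mathbb R^k).$$
Then $\|\rho\|\le3$, and $\rho(v)=v$ for $\|v\|\le2$. The first two derivatives of $\rho$ and $P$ are bounded independently of $k$. With $\bar\psi=\sup\psi'$, the Jacobian satisfies $\|\mathrm D\rho\|\le1+3\bar\psi$. Put $A=1+(1+24\bar\psi)(1+3\bar\psi)$.

An instance is indexed by $s=(s_1,\dots,s_T)$, where $s_j\in\{\pm1\}^k$. For $x=(x_1,\dots,x_T)\in(\mathbb R^k)^T$, let $y_0=1$ and $y_j(x)=\langle s_j,\rho(x_j)\rangle/\sqrt k\in[-3,3]$. Define
$$H=-\sum_{j=1}^T\Psi(y_{j-1})(y_j+3)+A\sum_{j=1}^TP(x_j),$$
$$\chi_j=\Psi(y_{j-1})\,\psi\Big(1-\sum_{l\ge j}\psi(8y_l-2)^2\Big),\qquad H_0=H+\sum_{j=1}^T\chi_jy_j.$$
The gate $\chi_j$ identifies the current link, and $H_0$ is the chain with that link's signal removed.

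**Lemma 1.**

*(i) The gates $\chi_j$ have pairwise disjoint closed supports.*

*(ii) We have $H(0)-\inf H\le6T$, $\|\nabla H_0\|\le C\sqrt T$ and $\|\nabla^2H_0\|\le C$. Each map $x\mapsto\chi_j(x)\rho(x_j)$ has first and second derivatives bounded by $C$.*

*(iii) If $y_j(x)<3/4$ for some $j$, then $\|\nabla H(x)\|>1/2$.*

*(iv) On the open set $O_j=\{x:y_l(x)<1/4\text{ for all }l\ge j\}$, the gates and $H_0$ are unchanged when $y_j,\dots,y_T$ are replaced by $0$, and $\chi_l=0$ for $l>j$.*

*Proof.* (i) On the support of $\chi_j$, we have $y_{j-1}\ge1/2$ and $y_l\le3/8$ for all $l\ge j$. These conditions are incompatible for distinct $j$.

(ii) We have $H(0)=-3$ and $H\ge-6T$. As a function of $y$, the first sum in $H$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries.

The sum $\Sigma=\sum_{l\ge j}\psi(8y_l-2)^2$ satisfies $\|\nabla_y\Sigma\|^2\le C\Sigma$ and has a bounded diagonal Hessian. The derivatives of $\psi(1-\Sigma)$ vanish unless $\Sigma\le1$. Hence $\chi_j$ has bounded first and second derivatives in $y$.

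Each $y_l$ depends on its own block of $x$, so any function $f$ of $y$ satisfies
$$\|\nabla_xf\|\le C\|\nabla_yf\|,\qquad\|\nabla_x^2f\|\le C\big(\|\nabla_y^2f\|+\|\nabla_yf\|_\infty\big).$$
The penalty term has gradient at most $C\sqrt T$ and a bounded block-diagonal Hessian. The claims follow from these bounds, (i) and the product rule.

(iii) Take the first such $j$, so that $\Psi(y_{j-1})=1$. With $u=s_j/\sqrt k$,
$$\nabla_{x_j}H=-b\,\mathrm D\rho(x_j)^\top u+A\nabla P(x_j).$$
Here $b=1+\Psi'(y_j)(y_{j+1}+3)$, or $b=1$ if $j=T$, so $1\le b\le1+24\bar\psi$.

If $\|x_j\|\le1$, this vector has norm $b\ge1$. If $\|x_j\|\ge2$, then $\|\nabla P\|=1$, and the norm is at least $1$ by the choice of $A$. Otherwise the vector is $\tau e-bu$, where $\tau\ge0$, $e=x_j/\|x_j\|$ and $\langle u,e\rangle<3/4$. Its squared norm is at least $\tau^2+b^2-\frac32\tau b\ge\frac7{16}b^2>\frac14$.

(iv) On $O_j$, we have $\Psi(y_l)=\psi(8y_l-2)=0$ for $l\ge j$. This proves the claims about the gates and gives $\chi_j=\Psi(y_{j-1})$. The two terms of $H_0$ that are linear in $y_j$ then cancel, and the terms containing later $y_l$ vanish. ∎

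**Samples.** Let $U$, $p$, $p_0$ and $G$ be as in Example 1. Let $K(u)=\psi(2-|u|)$, which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. A sample is a tuple $(U,I,\sigma_1,\dots,\sigma_T)$, where $I$ is uniform on $[k]$ and independent of $U$. Given $(U,I)$, the $\sigma_j$ are independent signs with
$$\mathbb E[\sigma_j\mid U,I]=\gamma\,K(U/h)\,s_{j,I}.$$
With $x=\theta/r$, set $\ell=-\lambda$ and $L=\mathbf 1[g(\theta)<\lambda]$, where
$$g(\theta)=U-r^2H_0(x)+r\sum_{j=1}^T\sigma_j\,\chi_j(x)\,\rho(x_j)_I. \tag{5}$$

**Lemma 2.** *Every such instance satisfies Assumptions 1 and 2 for all $\kappa\ge\kappa_0(\alpha,\beta)$, and $J(\theta)=r^2H(\theta/r)$. At every $\epsilon$-stationary point, $y_j\ge3/4$ for all $j$.*

*Proof.* By Lemma 1(i) and (ii), $\|\nabla g\|\le Cr\sqrt T+C\le C$. This gives Assumption 1.

*The risk.* Near any given point, at most one gate is nonzero. Call its index $j$, choosing it arbitrarily if all gates vanish. Put
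$$z=\lambda+r^2H_0(x),\qquad w=r\chi_j(x)\rho(x_j)\in\mathbb R^k,\qquad\text{so that }\|w\|\le3r\le h/2.$$
Then $g<\lambda$ exactly when $Y:=U+\sigma_jw_I<z$. The triple $(Y,I,\sigma_j)$ has density
$$f(z,i,\sigma)=\frac{p(z-\sigma w_i)}{2k}\Big(1+\sigma\gamma s_{j,i}\,K\Big(\frac{z-\sigma w_i}{h}\Big)\Big). \tag{6}$$
Integrating gives $F(\theta,\lambda)=\Phi(z,w)$, where $\Phi=\Phi_0-\Phi_1$ and
$$\Phi_0=\frac1{2k}\sum_i\big[G(z-w_i)+G(z+w_i)\big],\qquad\Phi_1=\frac{p_0\gamma}{2k}\sum_is_{j,i}\int_{z-w_i}^{z+w_i}K(u/h)\,du. \tag{7}$$

*The threshold.* For $|z|\le h/2$, we have $\Phi_0=\alpha+p_0z$ and $\Phi_1=p_0\gamma\langle s_j,w\rangle/k=p_0r^2\chi_jy_j$. Thus $F=\alpha$ at $z=r^2\chi_jy_j$, which has absolute value at most $3r^2\le h/2$. For $|z|\le1/2$, equation (6) gives $\partial_\lambda F\ge p_0(1-\gamma)\ge p_0/2$.

Therefore $\lambda^*=r^2\chi_jy_j-r^2H_0=-r^2H$. It follows that $J=r^2H(\theta/r)$ and $J(0)-\inf J\le6$. Since $\nabla J=2\epsilon\nabla H$, Lemma 1(iii) gives the claim about stationary points.

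*Smoothness.* Differentiate (7), using $\gamma/k=r/\sqrt k$ and $\|w\|_1\le3r\sqrt k$. For $m\le\beta+1$, this gives
$$|\partial_z^m\Phi_1|\le Cr^2h^{-m},\qquad\|\partial_z^m\nabla_w\Phi_1\|\le Crh^{-m},\qquad\|\nabla_w^2\Phi_1\|\le Cr/h.$$
The corresponding derivatives of $\Phi_0$ are bounded by $C$, $Cr$ and $C$. The middle bound holds because $\partial_{w_i}\Phi_0=[p(z+w_i)-p(z-w_i)]/(2k)$.

Since $h^\beta\ge r$, we conclude that $\partial_z^{m+1}\Phi$ and $\partial_z^m\nabla_w\Phi$ are bounded for $0\le m\le\beta$. We also have $\|\nabla^2\Phi\|\le C$ and $\|\nabla_w\Phi\|\le Cr$.

As functions of $(\theta,\lambda)$, Lemma 1 gives $\|\nabla z\|,\|\nabla^2z\|,\|\mathrm Dw\|\le C$ and $\|\mathrm D^2w\|\le C/r$. Hence
$$\partial_\lambda^m\nabla F=\partial_z^{m+1}\Phi\,\nabla z+\mathrm Dw^\top\partial_z^m\nabla_w\Phi$$
is bounded for $m\le\beta$. In the chain rule for $\nabla^2F$, the only large factor is $\mathrm D^2w$. It is paired with $\nabla_w\Phi$, so $\|\nabla^2F\|\le C$. The conditions on $\bar\ell=-\lambda$ are immediate. ∎

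### A.2 Information needed to traverse the chain

Draw $s$ uniformly. It suffices to bound the success probability averaged over $s$, with the algorithm's own randomness fixed. We may assume that the algorithm respects its budget and sampling rules on every sequence of answers. In both theorems it makes at most $\epsilon^{-6}$ requests, meaning calls or rounds. We treat its output as one more request, which is not answered.

Let $g^{(j)}$ be the score (5) with $y_j,\dots,y_T$ replaced by $0$ in $H_0$ and in the gates. It depends only on $s_1,\dots,s_{j-1}$ and $(U,I,\sigma_1,\dots,\sigma_j)$. Its gates still have disjoint closed supports. By Lemma 1(iv), $g^{(j)}=g$ on $O_j$.

We define a *staged run* with a counter $j$, initially $1$. When the algorithm requests a point $\theta=rx$, we increase the counter for as long as $j\le T$ and $y_j(x)\ge1/4$. If the counter reaches $T+1$, the run is *complete* and stops. Otherwise we answer the request using $g^{(j)}$ in place of $g$.

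For the analysis, we keep a *record* that determines all answers so far. It consists of initial data independent of $s$, the history of the counter, the vectors $s_1,\dots,s_{j-1}$, and one *message* per answered request. In each application we will verify the following condition.

> **Pricing condition.** At stage $j$, given $s$ and the record, the next message has a law $\mathsf Q_{s_j}$ that is specified by the record and $s_j$, for every value of $s_j$. The record also determines a law $\mathsf Q_0$ and a *price* $\pi\ge0$ such that $\mathrm{KL}(\mathsf Q_{s_j}\|\mathsf Q_0)\le\gamma^2\pi$ for every $s_j$.

**Lemma 3.** *Let $m_0=10^{-5}r^{-2}$, and let $\Pi$ be the total price of the staged run. Under the pricing condition, the real run outputs an $\epsilon$-stationary point with probability at most*
$$\tfrac1{10}+\Pr(\Pi>Tm_0/2).$$

*Proof.* The record can be generated by drawing each $s_j$ only when the counter becomes $j$. For any $x$ independent of $s_l$, Hoeffding's inequality and $\|\rho\|\le3$ give
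$$\Pr(y_l(x)\ge1/4)\le e^{-k/288}\le\epsilon^{20}. \tag{8}$$

*No link is skipped.* Consider the event that some requested point has $y_l\ge1/4$ for an $l$ larger than the counter at the time of the request. By (8), its probability is at most $(\epsilon^{-6}+1)T\epsilon^{20}\le1/20$.

Outside this event, every point answered at stage $j$ lies in $O_j$. The real and staged runs, coupled through the same samples, then agree until the staged run stops. If the real output is also $\epsilon$-stationary, Lemma 2 shows that the staged run is complete.

*Few links are cheap.* Call stage $j$ *cheap* if it is reached and passed, and the requests answered during it have total price at most $m_0$. Condition on the record at the moment the counter becomes $j$. At that moment $s_j$ is uniform.

Continue from the pending request with the counter frozen at $j$, drawing messages from $\mathsf Q_{s_j}$. Stop at the output, or at the first request whose answer would take this stage's price above $m_0$, leaving that request unanswered. Let $E$ be the event that some point requested in this continuation has $y_j\ge1/4$. The continuation agrees with the staged run up to the first such point, so $\Pr(E)$ is the conditional probability that the stage is cheap.

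Let $\Pr_0$ describe the same continuation with messages drawn from $\mathsf Q_0$. Under $\Pr_0$, the requests are independent of $s_j$. Hence (8) gives
$$\Pr\nolimits_0(E)\le(\epsilon^{-6}+1)e^{-k/288}\le e^{-k/576}.$$
By the chain rule, the divergence between the two joint laws of $s_j$ and the messages is at most $\gamma^2m_0=10^{-5}k$. Data processing applied to $\mathbf 1[E]$ shows that this divergence is at least $\Pr(E)\log(1/\Pr_0(E))-\log2$. Therefore
$$\Pr(E)\le\frac{10^{-5}k+\log2}{k/576}\le\frac1{40}$$
for small $\epsilon$.

The expected number of cheap stages is thus at most $T/40$. By Markov's inequality, the probability that at least $T/2$ stages are cheap is at most $1/20$. A complete run with fewer cheap stages has $\Pi>Tm_0/2$. Adding the two exceptional probabilities proves the lemma. ∎

### A.3 Proof of Theorem 1

Let the initial record contain $(U_a,I_a)$ for every sample $a$. These variables are independent of $s$. For a call to sample $a$ at stage $j$, let the message be $(\sigma_{a,1},\dots,\sigma_{a,j})$. Together with the record, it determines the entire function $g_a^{(j)}$.

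Given $s$ and the record, the unrevealed signs remain independent with their original means, because the choice of which signs to reveal depends only on $s$ and on data already revealed. Let $\mathsf Q_0$ be the law of the message with $\sigma_{a,j}$ made fair if it is unrevealed.

A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. The pricing condition therefore holds with price $1$ if $|U_a|<2h$ and sample $a$ has not yet been called in this stage, and price $0$ otherwise.

Let $N$ be the call budget. Note that $\Pr(|U|<2h)=4p_0h$.

*Data-independent order.* The index sequence is fixed, so $\mathbb E\Pi\le4p_0hN$.

*Buffer of size $b\le m_0/4$.* Every sample charged in a stage was either retained when the stage began or is new in that stage. Hence
$$\Pi\le Tb+\#\{a\le N:|U_a|<2h\},$$
where $Tb\le Tm_0/4$ and the last term has mean $4p_0hN$.

In both cases, Markov's inequality gives
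$$\Pr(\Pi>Tm_0/2)\le\frac{16p_0hN}{Tm_0}.$$
Since $Tm_0\asymp\epsilon^{-4}$ and $h\asymp\epsilon^{1/\beta}$, this is at most $1/10$ when $N\le c\epsilon^{-4-1/\beta}$. Lemmas 2 and 3 complete the proof. ∎

### A.4 Proof of Theorem 2

Take the initial record to be empty, and consider a request $(\theta,n)$ at stage $j$. Choose $j'\le j$ such that all other gates of $g^{(j)}$ vanish near $\theta$. Let the message be the pair $(I,\sigma_{j'})$ of the sample with the $\nu$-th smallest score. Since $\ell=-\lambda$, the vector (3) is minus the gradient of that score, so the message and the record determine it.

If $j'<j$, the law of the message does not depend on $s_j$, and we assign price $0$.

Suppose $j'=j$. The triples $(Y,I,\sigma_j)$ in the batch have density (6), with a vector $w$ that is determined by the record and satisfies $\|w\|\le3r$. The selected triple has density
$$B(\Phi(z,w))\,f(z,i,\sigma),\qquad B(u)=n\binom{n-1}{\nu-1}u^{\nu-1}(1-u)^{n-\nu}.$$
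Define a reference density by setting $\gamma=0$ in $f$ and $\Phi$. Let $\mathsf Q_0$ be its marginal on $(i,\sigma)$.

Outside $W=[-3h,3h]$, the two densities coincide by (6) and (7). They therefore give the same mass $q_W$ to the event $z\in W$. Given any $z\in[-\frac12,\frac12]\supseteq W$, the reference law of $(i,\sigma)$ is uniform. The true conditional probabilities lie between $\frac{1-\gamma}{1+\gamma}\cdot\frac1{2k}$ and $\frac{1+\gamma}{1-\gamma}\cdot\frac1{2k}$. Consequently,
$$|\mathsf Q_{s_j}(i,\sigma)-\mathsf Q_0(i,\sigma)|\le\frac{4\gamma q_W}{2k},\qquad\mathsf Q_0(i,\sigma)\ge\frac{q_1}{2k},$$
where $q_1$ is the reference mass of the event $|z|\le\frac12$.

Let $V$ have density $B$. Since $\Phi_0=\alpha+p_0z$ for $|z|\le\frac12$,
$$q_W=\Pr(|V-\alpha|\le3p_0h),\qquad q_1=\Pr(|V-\alpha|\le p_0/2).$$
The probability $q_1$ is positive for each admissible $n$ and tends to $1$ as $n\to\infty$, so $q_1\ge c$.

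Because $p_0\le\min\{\alpha,1-\alpha\}$, the interval $|u-\alpha|\le p_0/2$ is a compact subset of $(0,1)$. On it, the usual $O(n^{-1/2})$ bound on binomial point probabilities gives $B(u)\le C\sqrt n$. Thus $q_W\le Ch\sqrt n$, and
$$\mathrm{KL}(\mathsf Q_{s_j}\|\mathsf Q_0)\le\sum_{i,\sigma}\frac{(\mathsf Q_{s_j}-\mathsf Q_0)^2}{\mathsf Q_0}\le\frac{16\gamma^2q_W^2}{q_1}\le C\gamma^2h^2n.$$
The pricing condition therefore holds with price $Ch^2n$. A method using at most $N$ samples has $\Pi\le Ch^2N$, which is at most $Tm_0/2$ when $N\le c\epsilon^{-4-2/\beta}$. Lemmas 2 and 3 complete the proof. ∎

### A.5 Proof of Theorem 3

We first recall the standard bound for SGD. Let $C_J$ be a Lipschitz constant of $\nabla J$. Suppose that, given the past, $v$ has mean $\bar v$ with $\|\bar v-\nabla J\|\le b$, and that $\mathbb E\|v-\bar v\|^2\le\varsigma^2$. For $\eta\le1/C_J$, smoothness gives
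$$\begin{aligned}\mathbb EJ(\theta-\eta v)&\le J(\theta)-\eta\langle\nabla J,\bar v\rangle+\tfrac\eta2\|\bar v\|^2+\tfrac12C_J\eta^2\varsigma^2\\&\le J(\theta)-\tfrac\eta2\|\nabla J\|^2+\tfrac\eta2b^2+\tfrac12C_J\eta^2\varsigma^2.\end{aligned}$$
Summing over $S$ steps yields
$$\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\frac{2\kappa}{\eta S}+b^2+C_J\eta\varsigma^2. \tag{9}$$
By Markov's inequality, it suffices to make the right side at most $\epsilon^2/4$.

*The threshold.* Let $0<u\le1/\kappa$. If $\hat\lambda>\lambda^*+u$, then the empirical risk at $\lambda^*+u$ is at most $\alpha$, while its mean is at least $\alpha+u/\kappa$. If $\hat\lambda<\lambda^*-u$, then the empirical risk at $\lambda^*-u$ exceeds $\alpha-1/n$, while its mean is at most $\alpha-u/\kappa$. Hoeffding's inequality gives
$$\Pr(|\hat\lambda-\lambda^*|>u)\le2\exp\big(-2n\max\{u/\kappa-1/n,\,0\}^2\big).$$
Integrating, and using the bound at $u=1/\kappa$ for larger $u$, we obtain
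$$\mathbb E\min\{1,|\hat\lambda-\lambda^*|^2\}\le C/n. \tag{10}$$
This remains true after infinite values are replaced by $0$.

*The smoothed gradient.* Fix $(\theta,\lambda)$ and $h\le1$. Assumption 1 gives
$$\|\nabla L^h\|\le C(1+\Delta/h),\qquad\Delta:=L(\theta,\lambda+h)-L(\theta,\lambda-h)\in[0,1].$$
Since $\mathbb E\Delta^2\le\mathbb E\Delta\le2\kappa h$, we have $\mathbb E\|\nabla L^h\|^2\le C/h$. The function $L^h$ is $(C/h)$-Lipschitz, so we may differentiate under the expectation. Taylor's theorem and the moment conditions on $\omega$ then give
$$\mathbb E\nabla L^h(\theta,\lambda)=\int\omega(u)\nabla F(\theta,\lambda+hu)\,du=\nabla F(\theta,\lambda)+O(h^\beta).$$

*Combining the errors.* The second batch is independent of $\hat\lambda$, and $\nabla F$ and $\nabla\bar\ell$ are bounded and Lipschitz. With (10), this shows that $(\hat F_\theta,\hat F_\lambda)$ estimates $\nabla F(\theta,\lambda^*)$ with mean squared error at most $C(h^{2\beta}+1/(nh))$. Likewise, $(\hat\ell_\theta,\hat\ell_\lambda)$ estimates $\nabla\bar\ell(\theta,\lambda^*)$ with mean squared error at most $C/n$.

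The denominators in (1) and in Algorithm 1 are both at least $1/\kappa$. The true gradients and $\hat\ell_\lambda$ are bounded by $\kappa$. Hence $\|v-\nabla J\|$ is at most $C$ times the sum of the two estimation errors, and
$$\mathbb E\|v-\nabla J\|^2\le C\Big(h^{2\beta}+\frac1{nh}\Big).$$
This bounds both $b^2$ and $\varsigma^2$. In (9), take $\eta=1/C_J$, $h=c\epsilon^{1/\beta}$, $n=\lceil C\epsilon^{-2}/h\rceil$ and $S=\lceil C\epsilon^{-2}\rceil$. The number of calls is $2nS=O(\epsilon^{-4-1/\beta})$. ∎

### A.6 Proof of Theorem 4

Fix $\theta$. For a continuous, compactly supported function $\varphi$, Fubini's theorem gives $\mathbb E\int_{g(\theta)}^\infty\varphi=\int\varphi(\lambda)F(\theta,\lambda)\,d\lambda$. Differentiating in $\theta$ gives $-\mathbb E[\varphi(g)\nabla g]=\int\varphi\,\nabla_\theta F\,d\lambda$. Since $g$ has density $\partial_\lambda F$, this recovers Hong's identity [5]:
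$$\mathbb E[\nabla g\mid g=\lambda]=-\nabla_\theta F(\theta,\lambda)/\partial_\lambda F(\theta,\lambda).$$

Let $\xi$ be the quantile function of $g$, and define
$$\mu(u)=\mathbb E[\nabla g\mid g=\xi(u)],\qquad\Gamma(u)=\nabla_\theta\bar\ell(\theta,\xi(u))+\partial_\lambda\bar\ell(\theta,\xi(u))\,\mu(u).$$
Both functions are bounded by $C$. On $|u-\alpha|<\kappa^{-2}$, we use the version given by the identity above. On that interval $\xi'=1/\partial_\lambda F\le\kappa$, so both functions have bounded derivatives up to order $\min\{\beta,2\}$. Moreover, $\mu(\alpha)=\nabla\lambda^*$ and $\Gamma(\alpha)=\nabla J$.

Combining the local derivative bounds with global boundedness gives
$$\|\mu(u)-\mu(\alpha)\|+\|\Gamma(u)-\Gamma(\alpha)\|\le C|u-\alpha|$$
on $(0,1)$. If $\beta\ge2$, we also have $\|\Gamma(u)-\Gamma(\alpha)-\Gamma'(\alpha)(u-\alpha)\|\le C(u-\alpha)^2$.

The variables $V_{(i)}=F(\theta,g_{(i)})$ are uniform order statistics, with mean $i/(n+1)$ and variance at most $1/n$.

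*(i)* The vector (3) is bounded and has mean $\mathbb E\Gamma(V_{(\nu)})$. Since $|\nu/(n+1)-\alpha|\le1/n$, its bias is at most $Cn^{-1/2}$ for $\beta=1$ and $C/n$ for $\beta=2$. Apply (9) with $n=\lceil C\epsilon^{-2/\beta}\rceil$, $\eta=c\epsilon^2$ and $S=\lceil C\epsilon^{-4}\rceil$.

*(ii)* Given the scores, their gradients are independent and bounded by $\kappa$, and the gradient of rank $i$ has mean $\mu(V_{(i)})$. The $M$ selected samples are determined by the scores. Their ranks lie in $[\nu-M,\nu+M]$, which is contained in $[1,n]$ when $1\le M\le cn$. Hence
$$\mathbb E\|\bar g_M-\nabla\lambda^*\|^2\le\frac{\kappa^2}M+C\sum_\pm\mathbb E\big(V_{(\nu\pm M)}-\alpha\big)^2\le C\Big(\frac1M+\frac{M^2}{n^2}+\frac1n\Big).$$
Since $1/n\le1/M$, this proves (4).

As in Section A.5, the cost gradients add $C/n$ to the mean squared error of the update. Apply (9) with $M=\lceil C\epsilon^{-2}\rceil$, $n=\lceil M^{3/2}\rceil$, $\eta=1/C_J$ and $S=\lceil C\epsilon^{-2}\rceil$. The method uses $2nS=O(\epsilon^{-5})$ samples. ∎
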